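# Accumulated Error in Direct Message Approximation: A Multi-Sweep Master Theorem for Factor Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct message approximation (DMA) replaces every factor-to-variable message of the sum-product algorithm by a Gaussian. The master theorem of Herbrich et al. (2026) bounds the marginal KL error caused by one such replacement and leaves their accumulation open. We prove a master theorem for all replacements together, on any graph and after any number of sweeps. It is linear in the local KL errors, admits improper messages, and contains the single-edge theorem with the same constant. For log-concave models with bounded degrees and diagonally dominant Hessians, we then show that local errors of size $\delta$ give marginal KL error $O(\delta)$, uniformly in the size of the graph, the schedule and the number of sweeps. The same bound holds against the true marginals, up to a term exponentially small in the girth and the number of sweeps. The rate is optimal. Without dominance, the error after $K$ sweeps can grow like $4^K\delta$ or faster, even if every factor is log-concave.

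## 1 Introduction

The sum-product algorithm builds a marginal from many local integrals. For continuous non-conjugate models these must be approximated, and each approximation becomes an input to later ones.

DMA (Herbrich et al., 2026) replaces an outgoing message $m$ by a Gaussian $\hat m$, without reference to the incoming message $w$ on the same edge. Its main guarantee, Theorem 2.3 of that paper, is

$$
\mathrm{KL}\Big(\frac{wm}{Z}\,\Big\|\,\frac{w\hat m}{\hat Z}\Big)\le\frac{\|w\|_\infty}{Z}\,\mathrm{KL}(m\|\hat m),\qquad Z=\int wm,\quad \hat Z=\int w\hat m. \tag{1}
$$

**Three gaps in the single-edge bound.**

1. **One message.** Both marginals in (1) contain the same $w$. In an actual run, $w$ is approximate too.
2. **One step.** The inputs used to compute $m$ are treated as exact. Herbrich et al. identify accumulation over several sweeps on cyclic graphs as their main open problem.
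3. **Proper messages.** The backward messages of the product and standard ReLU factors are not normalisable, so (1) does not apply to them.

**Our approach.** Iterating (1) fails because KL has no triangle inequality. Two arbitrarily small local errors, both with prefactor 1, can produce an infinite marginal error (Proposition 2.6). We instead accumulate errors in a weighted Hellinger distance and return to KL once, at the end. For uniform bounds, we show that a few exact updates turn a KL error into a pointwise error in the derivative of the log-message. Such errors can be summed over an exponentially growing computation tree.

**Contributions.**

1. **Multi-sweep master theorem (Section 2).** Theorem 2.2 addresses all three gaps and has (1) as a special case.
2. **Uniform guarantee (Section 3).** Theorem 3.2 solves the accumulation problem for diagonally dominant log-concave models, with constants that depend only on local parameters. Proposition 3.3 shows that log-concavity alone is not enough.
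3. **Application (Section 4).** For smoothing with strongly log-concave noise, the guarantee needs neither weak coupling nor small local errors.

Section 5 discusses related work. Background is in Appendix A and all proofs are in Appendix B.

## 2 Direct Message Approximation over Many Sweeps

**Notation.** Variables are real. Variable $i$ has a prior $\pi_i\ge0$, which is never approximated and may be constant. The other factors $f_a$ may be Dirac factors. We write $\log_+=\max(\log,0)$ and $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $d_H^2\le\mathrm{KL}$.

### 2.1 Computation Tree and Local Errors

A *run* is a finite sequence of updates. An update $e$ sends a message from a factor $a$ to a variable $i$. For every other variable $j$ of $a$ and every factor $b\ne a$ of $j$, it reads at most one earlier message from $b$ to $j$. The updates it reads are its *children*. Given messages $g_c$ at the children, the exact update is

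$$
S_e[(g_c)](x_i)=\int f_a(\mathbf x)\prod_{j\ne i}\Big(\pi_j(x_j)\prod_{c\text{ into }j}g_c(x_j)\Big)\,d\mathbf x_{-i}.
$$

A *belief* at a variable $o$ is the normalised product of $\pi_o$ and at most one message from each adjacent factor. Unrolling the children gives a finite *computation tree* with root $o$, in which repeated updates and variables are separate copies. We write $X_e$ for the variable receiving $e$ and $|e|$ for the depth of $e$. Messages into the root have depth 1.

Each update has three messages:

- the exact message $m_e=S_e[(m_c)]$;
- the one-step message $\tilde m_e=S_e[(\hat m_c)]$;
- the DMA message $\hat m_e>0$, which approximates $\tilde m_e$.

The corresponding root beliefs are $p$, $\tilde p$ and $\hat p$. Thus $\hat p$ is the output of DMA, and $p$ is the output of exact sum-product under the same schedule.

**Definition 2.1 (Local Error).** Choose a *window* $\chi_e>0$ and scale $\tilde m_e,\hat m_e$ so that $\chi_e\tilde m_e$ and $\chi_e\hat m_e$ are probability densities. The local error is
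$$\delta_e=\mathrm{KL}(\chi_e\tilde m_e\,\|\,\chi_e\hat m_e).$$

For proper messages we take $\chi_e=1$. Then $\delta_e$ is the message error in (1), evaluated at the inputs that DMA actually uses.

### 2.2 Hybrid Construction

For $|e|=1$, put
$$
w_e=\pi_o\prod_{|c|=1,\,c\ne e}\tilde m_c,\qquad \hat w_e=\pi_o\prod_{|c|=1,\,c\ne e}\hat m_c,\qquad C_e=\frac{\|\max(w_e,\hat w_e)/\chi_e\|_\infty}{\int w_e\tilde m_e}.
$$

List the deeper updates as $e_1,\dots,e_N$ in order of non-increasing depth. *Hybrid $k$* uses the DMA messages at $e_1,\dots,e_k$ and exact updates elsewhere. Its root belief $p_k$ satisfies $p_0=p$ and $p_N=\tilde p$.

Fix a weight $\Gamma\ge1$ on the root variable. For $e=e_k$, let $w_e$ be the sum-product message from $X_e$ back along the edge of $e$, computed in hybrid $k$ with root prior $\Gamma\pi_o$. Put
$$
C_e=\frac{\|w_e/\chi_e\|_\infty}{\int w_e\tilde m_e},
$$
with $C_e=\infty$ if $w_e$ is not a function. Finally, for densities $q,q'$ define
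$$
\Lambda(q,q')=2\max(\mathbb E_q\Gamma,\mathbb E_{q'}\Gamma)\,\sup_{\pi_o>0}\left(\frac{2+\log_+(\max(q,q')/\hat p)}{\Gamma}\right)^{1/2}.
$$

### 2.3 Master Theorem and Consequences

**Theorem 2.2 (Multi-Sweep Master Theorem).** Consider any factor graph and any run. Suppose that $\hat p$ and all $p_k$ are well-defined densities and that $\mathbb E_{p_k}\Gamma<\infty$. Then, with $0\cdot\infty=0$,

$$
\sqrt{\mathrm{KL}(p\|\hat p)}\;\le\;\sum_{|e|=1}\sqrt{C_e\delta_e}\;+\;\Lambda(p,\tilde p)\sum_{|e|\ge2}\sqrt{C_e\delta_e}. \tag{2}
$$

**Proof.** See Appendix B.1.

**Interpretation.** Each approximation contributes the square root of a single-edge bound. Errors that pass through further factors share one additional multiplier $\Lambda$, whatever their depth. If $\hat p$ is Gaussian and $\Gamma=1+x^2$, then $\Lambda$ is finite as soon as $p$ and $\tilde p$ are bounded and have finite variance. Their suprema enter only logarithmically.

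**Corollary 2.3 (Single Edge).** For one update with $\pi_o=w$ and $\chi_e=1$, inequality (2) is exactly (1).

**Corollary 2.4 (Improper Messages).** Consider one update with Gaussian $w$ and $\hat m$, and let $m$ be bounded and not almost everywhere zero. With $\chi_e=(1+x^2)^{-2}$, both $C_e$ and $\delta_e$ are finite and $\mathrm{KL}(p\|\hat p)\le C_e\delta_e$. This covers the untruncated backward messages of the product and standard ReLU factors.

The same ingredients give a more explicit bound for the forward sweep of a neural network.

**Corollary 2.5 (Forward Sweep).** Suppose that every factor of the tree is a Markov kernel into its target, as the product, sum and ReLU factors are. Suppose that each non-root variable carries exactly one probability density, either a prior or an incoming message. Let the root have prior $w$ and a single message, with normalised exact and DMA values $m$ and $\hat m$. Then
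$$
\mathrm{KL}(p\|\hat p)\le\frac{\|w\,(2+\log_+(m/\hat m))\|_\infty}{\int wm}\bigg(\sum_{t\ge1}\Big(\sum_{|e|=t}\delta_e\Big)^{1/2}\bigg)^2 .
$$

**Proposition 2.6 (Sharpness).** The following hold with Gaussian moment matching.

(a) For every $k\ge1$ there are trees of depth one with $k$ equal positive terms $C_e\delta_e$ for which the ratio of the two sides of (2) is arbitrarily close to 1.

(b) There are chains of two updates with $\Gamma=1$, both $C_e=1$ and both $\delta_e$ arbitrarily small, for which $\mathrm{KL}(p\|\hat p)=\infty$.

By (a), the constant in (1) cannot be lowered, and the additive bound $\sum_eC_e\delta_e$ is false. By (b), $\Lambda$ cannot be replaced by a universal constant.

## 3 Uniform Guarantees for Non-Gaussian Factors

On a graph with cycles, the number of terms in (2) can grow exponentially with the number of sweeps. We now give conditions on the factors under which the error stays bounded.

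### 3.1 Dominant Models

**Definition 3.1 (Dominant Model).** Let $L\ge2$ and $0<\gamma\le1$. Consider priors $\pi_i(x)=e^{\tau_ix-\rho_ix^2/2}$ and factors $f_a=e^{-V_a}$ with $V_a$ convex and $C^2$. The model is *$(L,\gamma)$-dominant* if:

(i) all node degrees of the factor graph, and all of $\rho_i$, $|\tau_i|$, $|\partial_iV_a(0)|$ and $|\partial_i\partial_jV_a|$, are at most $L$;

(ii) $\partial_i^2V_a\ge\gamma$ for every variable $i$ of $a$;

(iii) $\rho_i-\sum_{a\ni i}\Delta_{ai}\ge\gamma$ for every $i$, where
$$\Delta_{ai}=\sup_{\mathbf x}\Big(\sum_{j\ne i}|\partial_i\partial_jV_a(\mathbf x)|-\partial_i^2V_a(\mathbf x)\Big)_+ .$$

In this section $\chi_e=1$, and $\hat m_e$ is the Gaussian with the mean and variance of $\tilde m_e$. Lemma B.5 shows that it exists. Let $\delta_{(t)}$ be the largest local error at depth $t$, or zero if the tree has no such depth. Let $p^*$ be the true marginal of $o$.

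Two variables are adjacent if they share a factor. The tree is *faithful to radius $\ell$* if its updates of depth at most $\ell$, with their variables, form an isomorphic copy of the part of the graph made of all factors touching a variable at distance less than $\ell$ from $o$. This holds after $K\ge\ell$ full sweeps if the factor graph has no cycle of length at most $4\ell$. Here a full sweep updates every edge from the latest available messages, and the belief uses all messages into $o$.

### 3.2 Approximation Guarantee

**Theorem 3.2 (Uniform Bound).** There is $\vartheta=\vartheta(L,\gamma)\in(0,1)$ such that the following hold for every run on every $(L,\gamma)$-dominant model.

(a) If all DMA messages in the tree have means in $[-R,R]$, then with $C=C(L,\gamma,R)$,
$$
\sqrt{\mathrm{KL}(p\|\hat p)}\le C\sum_{t\ge1}\vartheta^t\sqrt{\delta_{(t)}}. \tag{3}
$$

(b) If, in addition, the tree is faithful to radius $\ell\ge1$, then
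$$
\sqrt{\mathrm{KL}(p^*\|\hat p)}\le C\Big(\vartheta^\ell+\sum_{t\ge1}\vartheta^t\sqrt{\delta_{(t)}}\Big).
$$

(c) There are $R$ and $\delta_0>0$, depending only on $L$ and $\gamma$, such that the hypothesis of (a) holds whenever all local errors of the run are at most $\delta_0$.

**Proof.** See Appendices B.3 and B.4.

**Interpretation.** If every local error is at most $\delta\le\delta_0$, then
$$
\mathrm{KL}(p\|\hat p)\le C\delta,\qquad \mathrm{KL}(p^*\|\hat p)\le C(\delta+\vartheta^{2\ell}),\qquad C=C(L,\gamma).
$$
So a run of any length, on a graph of any size, has the order of error that (1) gives for one message. By (3), errors made many sweeps ago or far away are forgotten geometrically.

### 3.3 Failure without Dominance

**Proposition 3.3 (Lower Bounds).** There is an absolute constant $c>0$ with the following properties.

(a) There are $(17,\frac12)$-dominant models with arbitrarily small largest local error $\delta>0$ and $\mathrm{KL}(p\|\hat p)\ge c\delta$.

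(b) There are models satisfying all of Definition 3.1 except (iii), with $L=17$, $\gamma=\frac12$ and arbitrarily small $\delta>0$, for which $\mathrm{KL}(p\|\hat p)\ge c\,4^K\delta$ after $K$ sweeps, for every $K$.

The proof is in Appendix B.5.

## 4 Application: Smoothing with Non-Gaussian Noise

On a graph of maximum degree at most $L-1$, consider the density proportional to
$$
\prod_i\pi_i(x_i)\,e^{-U_i(x_i)}\prod_{\{i,j\}}e^{-U_{ij}(x_i-x_j)} .
$$
Assume that the Gaussian priors satisfy $\gamma\le\rho_i\le L$ and $|\tau_i|\le L$. Assume that every potential $U$ is $C^2$ with $\gamma\le U''\le L$ and $|U'(0)|\le L$. Let $J$ be the largest KL divergence from a density proportional to $e^{-U}$ to its moment-matched Gaussian.

Writing the noise on an edge as a function $g(\xi)$ of a Gaussian variable turns that edge into a Dirac factor for $x_i=x_j+g(\xi)$. Moment matching is then the construction recipe of Herbrich et al.

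**Corollary 4.1 (Any Coupling Strength).** Every run satisfies $\mathrm{KL}(p\|\hat p)\le C(L,\gamma)\,J$. If the tree is faithful to radius $\ell\ge1$, then $\mathrm{KL}(p^*\|\hat p)\le C(L,\gamma)(J+\vartheta^{2\ell})$.

The proof is in Appendix B.6. There is no restriction on $J$ or on $L/\gamma$, and $J$ is obtained from one-dimensional integrals before the algorithm is run.

## 5 Related Work

**Single-update bounds.** The closest result is (1). We reuse the Bregman identity from its proof, which follows the pattern of the perturbation argument of Holley and Stroock (1987). Sprungk (2020) and Cvetković and Lie (2025) study the stability of one Bayesian update in several divergences. Bounding KL by Hellinger distance with a logarithmic weight is classical (Birgé and Massart, 1998; see also Kaji, 2026). Lemma B.1(b) is a three-point form of that comparison.

**Errors in loopy belief propagation.** Ihler et al. (2005) bound accumulated message errors using the dynamic range of factors and messages. The dynamic range is infinite for every pairwise factor in Section 4. Yates et al. (2026) give conditions under which exact beliefs become Gaussian far from prior factors, whereas Section 3 has a prior at every variable.

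**Errors along chains.** Replacing one step at a time is a standard device in filtering (Del Moral, 2004). Wang and Gorodetsky (2025) bound accumulated errors in sequential Bayesian learning. Del Moral and Gerber (2026) prove time-uniform total-variation bounds $C\Delta\log(1+1/\Delta)$, for local error $\Delta$, on non-compact spaces without convexity. These results concern chains. Theorem 3.2 handles branching computation trees, is in KL and has no logarithmic loss. Its hypotheses differ, so it does not subsume them.

**Diagonal dominance and locality.** Dominance on the computation tree was used by Weiss and Freeman (2001) for Gaussian models and by Moallemi and Van Roy (2007) for convex min-sum. Condition (iii) is modelled on theirs. Proposition 3.3(b) exploits the known instability of Gaussian belief propagation without such conditions. Cui et al. (2024) and Chen et al. (2024) use Langevin dynamics to control marginals of sparse models, and Lemmas B.3 and B.4 use the same locality principle. The additional step here is estimate (7), which converts a KL message error into a pointwise error of order $\sqrt\delta$.

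## 6 Discussion and Conclusions

**Summary.** Theorem 2.2 extends the DMA master theorem from one message to an entire run. Theorem 3.2 makes the bound uniform for dominant models, and Proposition 3.3 shows that no such uniform bound holds for all log-concave models.

**Limitations.** The constants in Theorem 2.2 involve hybrid messages and can be large or infinite. Those in Theorem 3.2 are not optimised, and they depend on the size of the data through $L$. Product and ReLU factors fall under Theorem 2.2 but not under Theorem 3.2. We therefore do not prove a bound uniform in the number of epochs for Bayesian neural networks. We also do not claim that the DMA iterates converge.

**Future directions.** Two natural questions are whether Theorem 3.2(c) holds without $\delta_0$, and which stability condition should replace dominance for non-convex factors.

## Appendix A: Background

Let $P\propto e^{-F}$ with $\nabla^2F\succeq\kappa I$, $\kappa>0$. We use the following standard facts (Brascamp and Lieb, 1976; Bakry et al., 2014), together with Prékopa's theorem that integrating out variables preserves log-concavity.

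**(P1)** Marginals of $P$ are $\kappa$-strongly log-concave. Each coordinate is sub-Gaussian with variance proxy $1/\kappa$. In particular, $\operatorname{Var}X_v\le1/\kappa$ and $\mathbb Ee^{\kappa(X_v-\mathbb EX_v)^2/4}\le\sqrt2$.

**(P2)** Log-Sobolev inequality: $\mathrm{KL}(q\|P)\le\frac1{2\kappa}\mathbb E_q|\nabla\log(q/P)|^2$.

**(P3)** Transport inequality: $|\mathbb E_q\psi-\mathbb E_P\psi|\le\operatorname{Lip}(\psi)\sqrt{2\,\mathrm{KL}(q\|P)/\kappa}$.

The *curvature* of a positive function $g$ on $\mathbb R$ is $-(\log g)''$.

**(P4)** If a density $g$ has curvature in $[\lambda,M]$, $\lambda>0$, and mode $y^*$, then
$$
\frac1M\le\operatorname{Var}Y\le\mathbb E(Y-y^*)^2\le\frac1\lambda,\qquad |y^*|\le\frac{|(\log g)'(0)|}{\lambda},
$$
$$
\sqrt{\lambda/2\pi}\le g(y^*)\le\sqrt{M/2\pi},\qquad g(y)\ge g(y^*)\,e^{-M(y-y^*)^2/2}.
$$
These follow from the Cramér–Rao inequality, integration by parts and Taylor's theorem.

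## Appendix B: Proofs

### B.1 Proof of Theorem 2.2 (Multi-Sweep Master Theorem)

For $a\ge0$ and $b>0$, let $D(a,b)=a\log(a/b)-a+b\ge0$. This function is homogeneous of degree one, and we set $D(0,0)=0$. For functions $g,\hat g$ with integrals $Z,\hat Z\in(0,\infty)$, direct expansion gives the identity used by Herbrich et al.:
$$
Z\,\mathrm{KL}(g/Z\,\|\,\hat g/\hat Z)=\int D(g,\hat g)-D(Z,\hat Z)\le\int D(g,\hat g). \tag{4}
$$

**Lemma B.1 (Two Scalar Inequalities).** For $a,b,a_i\ge0$ and $c,b_i>0$:

(a) $\displaystyle\sqrt{D\Big(\prod_ia_i,\prod_ib_i\Big)}\le\sum_i\sqrt{\max\Big(\prod_{j\ne i}a_j,\prod_{j\ne i}b_j\Big)\,D(a_i,b_i)}$.

(b) $\displaystyle\big|\sqrt{D(a,c)}-\sqrt{D(b,c)}\big|\le\sqrt{2+\log_+(\max(a,b)/c)}\;\big|\sqrt a-\sqrt b\big|$.

*Proof.* By continuity we may take all arguments positive.

(a) Taylor's formula for the exponential gives
$$D(a,b)=\log^2(b/a)\int_0^1(1-s)\,a^{1-s}b^s\,ds.$$
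Apply this to the two products, take square roots, and use $|\log\prod_i(b_i/a_i)|\le\sum_i|\log(b_i/a_i)|$. In the $i$th term, bound $(\prod_{j\ne i}a_j)^{1-s}(\prod_{j\ne i}b_j)^s$ by the larger of the two products. What remains is $\sqrt{D(a_i,b_i)}$.

(b) Put $z=\log(s^2/c)$. For $z\ne0$, the squared derivative of the continuous function $s\mapsto\sqrt{D(s^2,c)}$ equals $z^2/(z-1+e^{-z})$. For $z<0$ this is at most 2, since $e^{-z}\ge1-z+z^2/2$. For $z>0$ it is at most $2+z$, since $e^{-z}\ge(2-z)/(2+z)$. Integrate between $\sqrt a$ and $\sqrt b$. ∎

Write $q^\Gamma=\Gamma q/\mathbb E_q\Gamma$.

**Lemma B.2 (Transfer).** For densities $q,q'$ on $\{\pi_o>0\}$ under which $\Gamma$ is integrable,
$$\sqrt{\mathrm{KL}(q\|\hat p)}\le\sqrt{\mathrm{KL}(q'\|\hat p)}+\Lambda(q,q')\,d_H(q^\Gamma,q'^\Gamma).$$

*Proof.* Let $S$ be the supremum in the definition of $\Lambda$. Lemma B.1(b) and Minkowski's inequality give
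$$\sqrt{\mathrm{KL}(q\|\hat p)}\le\sqrt{\mathrm{KL}(q'\|\hat p)}+S\,\|\sqrt{\Gamma q}-\sqrt{\Gamma q'}\|_2 .$$
Put $G=\mathbb E_q\Gamma$, $G'=\mathbb E_{q'}\Gamma$ and $h=d_H(q^\Gamma,q'^\Gamma)$. Since $G^{-1/2}=\|\sqrt{q^\Gamma/\Gamma}\|_2$ and $\Gamma\ge1$, we have $|G^{-1/2}-G'^{-1/2}|\le h$. As $G,G'\ge1$,
$$\|\sqrt{\Gamma q}-\sqrt{\Gamma q'}\|_2\le\sqrt G\,h+|\sqrt G-\sqrt{G'}|\le(\sqrt G+\sqrt{GG'})\,h\le2\max(G,G')\,h.\qquad∎$$

*Proof of Theorem 2.2.*

*Step 1: Root messages.* Apply (4) to $\pi_o\prod_{|e|=1}\tilde m_e$ and $\pi_o\prod_{|e|=1}\hat m_e$. Here $Z=\int w_e\tilde m_e$ for each root message $e$. Lemma B.1(a) and Minkowski's inequality give
$$\sqrt{Z\,\mathrm{KL}(\tilde p\|\hat p)}\le\sum_{|e|=1}\Big(\int\max(w_e,\hat w_e)\,D(\tilde m_e,\hat m_e)\Big)^{1/2}.$$
Since $\int\chi_eD(\tilde m_e,\hat m_e)=\delta_e$, we obtain $\sqrt{\mathrm{KL}(\tilde p\|\hat p)}\le\sum_{|e|=1}\sqrt{C_e\delta_e}$.

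*Step 2: Deeper messages.* Let $e=e_k$. Its children precede it in the list, so its message is $\tilde m_e$ in hybrid $k-1$ and $\hat m_e$ in hybrid $k$.

Attach $\Gamma$ to the root and treat this message as a unary factor at $X_e$. The two resulting laws have $X_e$-marginals proportional to $w_e\tilde m_e$ and $w_e\hat m_e$. They have the same conditional law of the root given $X_e$. Data processing and Step 1 for a single message give
$$d_H(p_{k-1}^\Gamma,p_k^\Gamma)^2\le\mathrm{KL}(p_{k-1}^\Gamma\|p_k^\Gamma)\le C_e\delta_e.$$
Hence $d_H(p^\Gamma,\tilde p^\Gamma)\le\sum_{|e|\ge2}\sqrt{C_e\delta_e}$.

*Step 3: Conclusion.* Apply Lemma B.2 with $q=p$ and $q'=\tilde p$. ∎

### B.2 Proofs of Corollaries 2.3–2.5 and Proposition 2.6

*Corollaries 2.3 and 2.4.* For one update, $w_e=\hat w_e=w$ and the second sum in (2) is empty. This proves Corollary 2.3. In Corollary 2.4, $w/\chi_e$ is bounded, and $D(m,\hat m)=O(1+x^2)$ is integrable against $\chi_e$. The two backward messages are bounded by the supremum of the Gaussian message from the factor's output. ∎

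*Corollary 2.5.* Let $m^{(t)}$ be the root message when DMA is used at depths $t$ and beyond. Then $m^{(t+1)}$ and $m^{(t)}$ are the images of $\bigotimes_{|e|=t}\tilde m_e$ and $\bigotimes_{|e|=t}\hat m_e$ under one Markov kernel. Thus $d_H(m^{(t+1)},m^{(t)})^2\le\sum_{|e|=t}\delta_e$. The triangle inequality now bounds $d_H(m,\hat m)$. Finish with (4) and the case $b=c$ of Lemma B.1(b). ∎

*Proposition 2.6.* Let $\varphi$ be the standard normal density.

(a) Take the prior $\varphi$ and $k$ unary factors $\varphi(1+\eta\psi)$. Here $\psi\ne0$ is continuous, supported in $[-h,h]$, and orthogonal in $L^2(dx)$ to $\varphi$, $x\varphi$, $x^2\varphi$ and $\varphi^{k+1}$. Then $\hat m_e=\varphi$. As $\eta\to0$,
$$\delta_e\sim\frac{\eta^2}2\int\varphi\psi^2,\qquad \mathrm{KL}(p\|\hat p)\sim\frac{k^2\eta^2}{2}\,\frac{\int\varphi^{k+1}\psi^2}{\int\varphi^{k+1}},\qquad C_e\to\frac{\varphi(0)^k}{\int\varphi^{k+1}}.$$
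The squared ratio of the two sides of (2) therefore has a limit of at least $e^{-kh^2/2}$. Let $h\to0$.

(b) Use constant priors. Give $X_1$ the factor $(1-\eta)\varphi+\eta t$, where $t$ is Student's density with three degrees of freedom, scaled to variance 1. Let the root be $X_2=g(X_1)$ with $g(x)=x+\eta x^3$. Both messages $w_e$ are constant, so both $C_e$ equal 1.

By convexity, the first local error is at most $\eta\,\mathrm{KL}(t\|\varphi)$, which tends to 0. For $\xi\sim\varphi$, the entropy of $g(\xi)$ is at least that of $\xi$, because $g'\ge1$. So the second local error is at most $\frac12\log\operatorname{Var}g(\xi)$, which also tends to 0. However, $p$ has infinite second moment, and hence infinite KL divergence to every Gaussian. ∎

### B.3 Lemmas for Theorem 3.2

Set
$$\kappa=\gamma/2,\quad M=2L^2,\quad A=4M/\kappa,\quad\theta=\Big(1+\frac{\kappa}{2M}\Big)^{-1},\quad\vartheta=\sqrt\theta.$$
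Choose $r\ge1$ with $M^{1/r}\le\theta^{-1/2}$, and put $\varepsilon=\kappa/(64rA^2)$. Choose an integer $n\ge1$ with $MA^2\theta^{2n}\le\varepsilon$. All of these depend only on $L$ and $\gamma$.

Consider a finite graph with distance $d$ whose closed neighbourhoods have at most $M$ vertices. A $C^2$ potential $F$, with one coordinate per vertex, is *$B$-regular* if $\partial_u\partial_vF=0$ whenever $d(u,v)>1$, and
$$\partial_v^2F\le M,\qquad\partial_v^2F-\sum_{u\ne v}|\partial_u\partial_vF|\ge\kappa,\qquad|\partial_vF(0)|\le B.$$

These conditions are preserved by convex combinations and imply $\nabla^2F\succeq\kappa I$. Every one-dimensional marginal of $P\propto e^{-F}$ has curvature in $[\kappa,M]$. The lower bound is (P1). The upper bound holds because the curvature equals $\mathbb E[\partial_v^2F\mid X_v]-\operatorname{Var}[\partial_vF\mid X_v]$. The same is true after conditioning on another coordinate.

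Fix a vertex $o$, and write $P^x,\mathbb E^x$ for conditioning on $X_o=x$. In statements involving $d(o,\cdot)$ we restrict to the component of $o$. In the next two lemmas, $C$ depends only on $L,\gamma,B$.

**Lemma B.3 (Moments and Coupling).** Let $F$ be $B$-regular.

(a) $|\mathbb EX_v|\le C$ and $\mathbb Ee^{\kappa X_v^2/8}\le C$.

(b) There is a coupling of $P^x$ and $P^{x'}$ with $\sum_{v\ne o}\theta^{-d(o,v)}|X_v-X_v'|\le A|x-x'|$ almost surely.

(c) $|\mathbb E^xX_v|\le C+A\theta^{d(o,v)}|x|$, and $\mathbb E^xe^{sX_v^2}\le Ce^{4A^2sx^2}$ for $0\le s\le\kappa/8$.

*Proof.* (a) Let $\mu=\mathbb EX$. From $\mathbb E\,\partial_vF(X)=0$ and (P1) we get $|\partial_vF(\mu)|\le M^2/\sqrt\kappa$. At a vertex maximising $|\mu_v|$, dominance of the Hessian averaged over $[0,\mu]$ gives $|\partial_vF(\mu)-\partial_vF(0)|\ge\kappa|\mu_v|$. This bounds all the means. The exponential moment follows from (P1) and $X_v^2\le2(X_v-\mu_v)^2+2\mu_v^2$.

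(b) Run the Langevin diffusions of $P^x$ and $P^{x'}$ from the same point with the same Brownian motion. Let $Y$ be their difference, with $Y_o=x-x'$. For $v\ne o$ we have $\dot Y_v=-\sum_uQ_{vu}Y_u$, where $Q$ is an average of Hessians of $F$. So, for almost all times,
$$\frac d{dt}|Y_v|\le-Q_{vv}|Y_v|+\sum_{u\ne v}|Q_{vu}||Y_u|.$$
Let $N=\sum_{v\ne o}\theta^{-d(o,v)}|Y_v|$. Adjacent weights differ by a factor of at most $\theta^{-1}$, the matrix $Q$ is symmetric, and
$$-Q_{uu}+\theta^{-1}\sum_{v\ne u}|Q_{uv}|\le-\kappa+(\theta^{-1}-1)M=-\kappa/2.$$
Hence $\dot N\le-\kappa N/2+2M|x-x'|$. Since $N(0)=0$, we have $N\le A|x-x'|$ at all times. The two diffusions converge in law to $P^x$ and $P^{x'}$. Any weak limit point of their joint law is the required coupling.

(c) The potential $F(0,\cdot)$ is $B$-regular, so (a) bounds the means at $x=0$. Part (b) extends the bound to all $x$. The exponential moment follows as in (a). ∎

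**Lemma B.4 (Influence of a Distant Perturbation).** Let $F_0,F_1$ be $B$-regular on the same graph, with marginals $q_0,q_1$ at $o$. Suppose that $\Phi=F_1-F_0$ does not depend on coordinate $o$, and that
$$|\partial_v\Phi(z)|\le b_{d(o,v)}\max_{d(u,v)\le1}e^{\varepsilon z_u^2}\qquad(v\ne o).$$
Then
$$|(\log(q_0/q_1))'(x)|\le Ce^{\kappa x^2/16}\sum_{t\ge1}\vartheta^tb_t.$$

*Proof.* The potentials $F_s=F_0+s\Phi$, $0\le s\le1$, are $B$-regular. Differentiating their conditional partition functions in $s$ gives
$$\log(q_0/q_1)(x)=\text{const}+\int_0^1\mathbb E_s^x\Phi\,ds.$$
Under the coupling of Lemma B.3(b) for $F_s$,
$$|\Phi(X)-\Phi(X')|\le A|x-x'|\sum_t\theta^tb_tW_t,\qquad W_t=\max_{d(o,u)\le t+1}\max\big(e^{\varepsilon X_u^2},e^{\varepsilon X_u'^2}\big).$$
The maximum has at most $2M^{t+1}$ terms. Bound $W_t^r$ by the sum of their $r$th powers, and use Lemma B.3(c) with $r\varepsilon\le\kappa/8$. This gives
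$$\mathbb EW_t\le CM^{t/r}e^{4A^2\varepsilon\max(x^2,x'^2)}\le C\theta^{-t/2}e^{\kappa\max(x^2,x'^2)/16}.$$
Take expectations, integrate over $s$, divide by $|x-x'|$, and let $x'\to x$. ∎

From now on $C$ depends only on $L,\gamma,R$. We fix $\Gamma(x)=1+\gamma x^2/4$, whose curvature lies in $[-\gamma/2,\gamma/16]$. A *hybrid message* is either a DMA message or an exact update of hybrid messages. This includes $m_e$ and $\tilde m_e$.

**Lemma B.5 (Regularity of Hybrids).** Let $\lambda=\gamma^2/(\gamma+L^2)$.

(a) Every hybrid message has curvature in $[\lambda,L]$.

Assume further that the DMA means lie in $[-R,R]$.

(b) Every hybrid message $g$ satisfies $|(\log g)'(0)|\le C$. Moreover, take any connected part of the tree with its priors. Replace each branch cut off below it by a hybrid message or by 1, and optionally attach $\Gamma$ to the root. The resulting potential is $B$-regular, with $B=B(L,\gamma,R)$.

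(c) If a density $w$ has curvature in $[\kappa,M]$ and mean $\bar y$, then $\|w\|_\infty/\int w\tilde m_e\le Ce^{M\bar y^2}$.

*Proof.* (a) We use induction over the updates. Let $g$ be an exact update from $a$ to $i$ with log-concave children, and let $Q=\nabla^2V_a$. We have $0\preceq Q\preceq L^2I$ and $Q_{ii}\ge\gamma$. The triangle inequality for the seminorm of $Q$ gives $\sqrt\gamma|z_i|\le(z^\top Qz)^{1/2}+L|z_{-i}|$. By Cauchy–Schwarz,
$$z^\top Qz+\gamma|z_{-i}|^2\ge\lambda z_i^2.$$
All priors have precision at least $\gamma$, so Prékopa's theorem shows that $g$ has curvature at least $\lambda$.

The Gaussian tails of the integrand justify differentiation under the integral. With $\mathbb E^x$ denoting expectation under the normalised integrand at $x_i=x$,
$$-(\log g)'(x)=\mathbb E^x\partial_iV_a,\qquad-(\log g)''(x)=\mathbb E^x\partial_i^2V_a-\operatorname{Var}^x\partial_iV_a\le L. \tag{5}$$
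By (P4), moment matching preserves the curvature range $[\lambda,L]$.

(b) Each variable copy meets at most one copy of each of its factors. Condition (iii) therefore gives a dominance margin of $\gamma$, whichever factors are present. Log-concave messages do not reduce this margin, and $\Gamma$ reduces it by at most $\gamma/2$. The diagonal entries are at most $L+L^2+\gamma/16\le M$. Only the gradient at zero remains to be bounded.

DMA messages satisfy $|(\log\hat m)'(0)|\le LR$. Any other hybrid message $g$ can be expanded into a subtree containing only priors, original factors and DMA messages. With the prior of its target added, this subtree is $B_0$-regular for $B_0=L+L^2\max(1,R)$. Then (5), condition (i) and Lemma B.3(c) give $|(\log g)'(0)|\le C$. The bound on $B$ follows.

(c) Let $y^*$ be the mode of $w$. By (P4) and Jensen's inequality, the ratio is at most $\exp(\frac M2\mathbb E_{\tilde m_e}(Y-y^*)^2)$. By (a), (b) and (P4), the second moment of $\tilde m_e$ is at most $C$. Also $|y^*-\bar y|\le\kappa^{-1/2}$. So $\mathbb E_{\tilde m_e}(Y-y^*)^2\le2\bar y^2+C$. ∎

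### B.4 Proof of Theorem 3.2 (Uniform Bound)

Let $p^{(t)}$ be the root belief when DMA is used at depths $t$ and beyond, with exact updates elsewhere. For large $t$ it equals $p$. Put $p'=p^{(n+2)}$ and $E=\sum_t\vartheta^t\sqrt{\delta_{(t)}}$.

A marginal of a $B$-regular potential has supremum and second moment at most $C$. Also $-\log\hat p(x)\le C(1+x^2)$. Hence $\Lambda(q,q')\le C$ for any two such marginals.

*Step 1: Errors near the root.* Absorb the DMA messages of depth $n+2$ into the priors and apply Theorem 2.2. The resulting tree has at most $C$ updates, its exact belief is $p'$, and its DMA belief is $\hat p$.

For $|e|\ge2$, the message $w_e$ is proportional to the $X_e$-marginal of the weighted hybrid with $e$ deleted. Lemmas B.3(a) and B.5(b,c) give $C_e\le C$.

For $|e|=1$, Lemma B.5(a,b) and (P4) show that the normalised messages are at most $C$ everywhere and at least $1/C$ on $[-1,1]$. The same is true of $\pi_o$. So again $C_e\le C$. Therefore
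$$\sqrt{\mathrm{KL}(p'\|\hat p)}\le C\sum_{t\le n+1}\sqrt{\delta_{(t)}}\le CE. \tag{6}$$

*Step 2: From KL errors to pointwise errors.* Fix $t\ge n+2$ and an update $e$ of depth $t-n$, from factor $a$ to variable $i$. Let $g_e$ and $g_e'$ be its messages in the computations of $p^{(t+1)}$ and $p^{(t)}$. We claim that
$$|(\log(g_e/g_e'))'(x)|\le C\sqrt{\delta_{(t)}}\;e^{\varepsilon x^2}. \tag{7}$$

The two computations differ at the descendants $c$ of $e$ of depth $t$, where they use $\tilde m_c$ and $\hat m_c$ respectively. There are at most $L^{2n}$ such descendants, and we switch them one at a time.

For one switch, consider the subtree below $e$ conditioned on $X_e=x$. Let $w$ be the density of $X_c$ when $c$ is deleted. Since $d(X_e,X_c)=n$, Lemma B.3(c) bounds the absolute value of its mean by $C+A\theta^n|x|$.

The conditional laws before and after the switch differ only by a unary factor at $X_c$. Their KL divergence therefore equals that of their $X_c$-marginals. By (1) and Lemma B.5(c), it is at most
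$$C\,e^{2MA^2\theta^{2n}x^2}\delta_c\le C\,e^{2\varepsilon x^2}\delta_{(t)}.$$
The function $\partial_iV_a$ is $L^{3/2}$-Lipschitz, and both conditional laws are $\kappa$-strongly log-concave. By (5) and (P3), the switch changes the derivative of the log-message at $e$ by at most $C\sqrt{\delta_{(t)}}e^{\varepsilon x^2}$. Summing over the switches proves (7).

*Step 3: Errors far from the root.* Cut the tree at depth $t-n$, and use the messages $g_e$, respectively $g_e'$, as unary factors. This gives two $B$-regular potentials with root marginals $p^{(t+1)}$ and $p^{(t)}$. They differ only at variables at distance $t-n-1\ge1$ from the root.

By (7), Lemma B.4 applies with $b_{t-n-1}=C\sqrt{\delta_{(t)}}$ and all other $b_s=0$. Summing over $t\ge n+2$ gives
$$|(\log(p/p'))'(x)|\le CE\,e^{\kappa x^2/16}. \tag{8}$$
The densities $p^\Gamma$ and $p'^\Gamma$ are marginals of $B$-regular potentials, and their ratio is proportional to $p/p'$. By (P2), (8) and Lemma B.3(a),
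$$d_H(p^\Gamma,p'^\Gamma)^2\le\mathrm{KL}(p^\Gamma\|p'^\Gamma)\le CE^2\,\mathbb E_{p^\Gamma}e^{\kappa X^2/8}\le CE^2.$$
Lemma B.2 and (6) now prove (a).

*Step 4: True marginals.* Delete all factors whose variables all lie at distance at least $\ell$ from $o$, both in the original graph and in the tree. By faithfulness, the two reduced models have the same marginal at $o$.

All four potentials are regular by Definition 3.1. Each deleted part $\Phi$ satisfies
$$|\partial_v\Phi(z)|\le L^2+L^3\max_{d(u,v)\le1}|z_u|.$$
Apply Lemma B.4 to each deletion, with $b_t=C$ for $t\ge\ell$ and $b_t=0$ otherwise. This gives $|(\log(p^*/p))'(x)|\le C\vartheta^\ell e^{\kappa x^2/16}$.

So (8) holds with $p^*$ in place of $p$ and $E+\vartheta^\ell$ in place of $E$. The original model remains regular when weighted by $\Gamma$. The end of Step 3 therefore proves (b).

*Step 5: Bounded means.* Every exact belief is a marginal of an $(L+L^2)$-regular potential. By Lemma B.3(a), its mean is at most some $R_0(L,\gamma)$ in absolute value.

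Suppose that the Gaussian variable-to-factor messages entering an update $e$ have means in $[-R_0-1,R_0+1]$. The message from variable $j$ has precision in $[\rho_j,L^2]$. The factor, these messages and the prior of the target then form a $B_1(L,\gamma)$-regular potential. By (5), Lemma B.3(c) and (P4), the mean of $\tilde m_e$, and so of $\hat m_e$, is at most some $R(L,\gamma)$ in absolute value.

Fix this $R$, let $C$ be the constant in (3), and choose $\delta_0>0$ with $C^2\delta_0/(1-\vartheta)^2\le\kappa/2$.

We now use induction along the run. A variable-to-factor message entering the next update is the DMA belief of a tree made of earlier updates. By (a) and (P3), its mean is within 1 of the mean of the corresponding exact belief. It therefore lies in $[-R_0-1,R_0+1]$, and the next message has its mean in $[-R,R]$. This proves (c). ∎

### B.5 Proof of Proposition 3.3 (Lower Bounds)

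(a) Give one variable the prior $e^{-x^2/2}$ and two unary factors with potentials $x^2/2-\eta\sin x$ and $x^2+\eta\sin x$. For $0<\eta\le\frac12$ the model is $(17,\frac12)$-dominant, and its exact belief is $\mathcal N(0,\frac14)$.

Each local error is positive. It is at most the KL divergence to the unperturbed Gaussian, which is $O(\eta^2)$.

The DMA belief is proportional to $e^{hx-\rho x^2/2}$. Using $\mathbb E[X\sin X]=\sigma^2e^{-\sigma^2/2}$ for $X\sim\mathcal N(0,\sigma^2)$, we find
$$h=(e^{-1/2}-e^{-1/4})\eta+O(\eta^2),\qquad\rho=4+O(\eta).$$
By (P3), $\mathrm{KL}(p\|\hat p)\ge h^2/(2\rho)\ge c\delta$ for small $\eta$.

(b) Take six such variables and 15 copies of the factor $e^{-(x_1+\dots+x_6)^2/2}$. Send the unary messages first, then perform $K$ parallel sweeps. The new factors have zero local error, and every exact belief is a centred Gaussian.

After $k$ sweeps, all DMA messages from the new factors are proportional to $e^{\tau_kx-\lambda_kx^2/2}$, where $\tau_0=\lambda_0=0$. With $s_k=\rho+14\lambda_k$,
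$$\lambda_{k+1}=\frac{s_k}{s_k+5}<1,\qquad\tau_{k+1}=-\frac{5(h+14\tau_k)}{s_k+5}.$$
So $y_k=1+14\tau_k/h$ satisfies $y_0=1$ and $y_{k+1}=1-70y_k/(s_k+5)$. For small $\eta$ we have $s_k+5\le\rho+19\le70/3$. Hence $|y_{k+1}|\ge3|y_k|-1$, and $|y_k|\ge2^k$.

The DMA belief has linear coefficient $h(15y_K-1)/14$ and precision at most 20. By (P3),
$$\mathrm{KL}(p\|\hat p)\ge4^Kh^2/40\ge c\,4^K\delta.\qquad∎$$

### B.6 Proof of Corollary 4.1 (Any Coupling Strength)

Every $\Delta_{ai}$ vanishes, so the model is $(L,\gamma)$-dominant. Unary updates have $\delta_e\le J$ by definition.

A pairwise one-step message is the law of a Gaussian input plus or minus independent noise. Moment matching replaces the noise by its own moment-matched Gaussian. Data processing therefore gives $\delta_e\le J$ for these updates too.

By (P4), every density proportional to $e^{-U}$ has mean at most $b=L/\gamma+\gamma^{-1/2}$ in absolute value. Put $R=(L+b(\gamma+L^2))/\gamma\ge b$, and suppose that all earlier messages have means in $[-R,R]$. An input formed from a prior and messages of total precision $s\le L^2$ then has mean at most
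$$\frac{L+sR}{\gamma+s}=R-\frac{\gamma R-L}{\gamma+s}\le R-b$$
in absolute value. The next message therefore has its mean in $[-R,R]$. By induction, Theorem 3.2(a,b) applies to every run. ∎
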